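# THE LIMITS OF BIAS REDUCTION IN ORDER-PRESERVING SMOOTHING, WITH APPLICATION TO CONDITIONAL DISTRIBUTION FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Short title.** Limits of Order-Preserving Smoothing.

## Abstract

Conditional distribution functions, quantile surfaces and growth curves are ordered families of functions of a covariate. Linear smoothers that preserve the ordering have bias of at best second order. We study how far nonlinear methods can go beyond this.

Let $g_0\le\dots\le g_J$ be functions of $d$ covariates in a Hölder ball of smoothness $\beta$. Their number is arbitrary and they may touch. We show that on $\mathbb R^d$ they can be approximated uniformly, with error $O(h^\gamma)$ and a constant free of $J$, by functions that are both ordered and smooth at bandwidth $h$. Here

$$\gamma=\beta\quad(\beta\le4),\qquad \gamma=\frac{\beta^2-8}{2\beta-6}\quad(\beta>4).$$

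On a cube, boundary included, ordered polynomials of degree $N$ attain error $O(N^{-\gamma+\epsilon})$ for each $\epsilon>0$. Conversely, the exponent $\beta$ is unattainable whenever $d\ge2$ and $\beta>4$, and the best exponent converges to $\gamma$ as $d\to\infty$. Thus four is the critical smoothness in every dimension $d\ge2$, and $\gamma$ is exactly the best exponent valid in all dimensions. For fixed $d\ge2$ and $\beta>4$ we locate the exponent in an interval of length at most $5(\beta-4)/d$. The results give upper and lower bounds for constrained least squares estimators of conditional distribution functions.

**Key words:** Bias reduction, boundary effect, higher-order kernel, infinitely divisible law, non-crossing curves, saturation, series estimator, shape-preserving approximation.

## 1. Introduction

*1.1. The bias of an order-preserving smoother.* Suppose that an individual with covariate $X$ gives responses $Y_t$ that increase with a level $t$. The regression means $g_t(x)=E(Y_t\mid X=x)$ are then ordered, and their estimators should be ordered too. The main example is $Y_t=I(Z\le t)$, where $g_t(x)$ is the conditional distribution function $F(t|x)$.

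Hall and Müller (2003) formulated this problem and identified the conflict between order and bias. A linear smoother preserves order only if its weights are nonnegative. For kernel methods with bandwidth $h$, this leaves bias of order $h^2$ in the interior and $h$ at a boundary. By treating all levels jointly and nonlinearly, Hall and Müller recovered order $h^2$ at the endpoints of an interval.

Their result raises a more general question. If arbitrary nonlinear methods are allowed, how small can the bias of a smooth ordered fit be?

For one function of smoothness $\beta$ the answer is $h^\beta$. For $J+1$ functions, we can approximate each separately and then raise the $j$th approximation by $2j$ times the error. This gives $Jh^\beta$, which is of no use when the levels are numerous or form a continuum. The difficulty is to obtain a bound free of $J$ without assuming that the functions are separated. Separation fails, for instance, wherever a conditional density vanishes.

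*1.2. Existing methods and results.* The second-order limit for positive linear polynomial operators is due to Korovkin (1960). Hall, Wolff and Yao (1999) gave a monotone second-order estimator of a conditional distribution function. Terrell and Scott (1980) obtained fourth-order bias for a single nonnegative density estimate by a nonlinear device.

Crossings can also be removed separately at each $x$, by rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010) or isotonic projection (Westling, van der Laan and Carone, 2020). These operations keep the accuracy of the initial fit, so ordering alone costs nothing in rate. In general, however, they introduce kinks and take the fit out of its model. For recent minimax rates in distributional regression, see Kunkel, Trabs and Gneiting (2026).

Our concern is with fits that are ordered and also smooth, or ordered and within a given series model, as in the non-crossing methods of He (1997) and Bondell, Reich and Wang (2010). Dependence on the number of levels arises in this setting. For example, the general approximation bound of Shen et al. (2025) for non-crossing networks is proportional to the number of curves, and they improve it under an additional assumption. Classical shape-preserving approximation, surveyed by Kopotun et al. (2011), contains many critical orders of smoothness. It concerns the shape of a single function in the variable being smoothed, whereas our constraint links arbitrarily many functions.

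*1.3. Outline of results.* Nonlinearity raises the limit from two to four in every dimension. With two or more covariates it raises it no further: for each $\beta>4$ a power of $h$ is lost. We determine the exact worst loss over all dimensions. The resulting exponent has right derivative zero at $\beta=4$, and slope tending to $1/2$ as $\beta\to\infty$.

The upper bound is proved by duality. It rests on a construction of probability laws that have three prescribed cumulants and depend on them in a Lipschitz way, even when the covariance degenerates. That construction eliminates one nondegenerate direction at a time, a device familiar from the decomposition of nonnegative functions with four bounded derivatives by Fefferman and Phong (1978). We also use the standard algebra of penalized least squares in a Hilbert space (Wahba, 1990).

## 2. Methodology

Put $\mathcal I=[-1,1]^d$. For $\beta>0$ let $k=\lceil\beta\rceil-1$. Write $\|g\|_\beta$ for the maximum of the supremum norms of the derivatives of $g$ of orders $0,\dots,k$ and of the Hölder constants, with exponent $\beta-k$, of those of order $k$. Call a sequence $g_0,\dots,g_J$ *ordered* on a set if $g_0\le\dots\le g_J$ there. Define

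$$\gamma=\gamma(\beta)=\begin{cases}\beta,&0<\beta\le4,\\[1mm] \displaystyle\beta-\frac{(\beta-2)(\beta-4)}{2\beta-6}=\frac{\beta^2-8}{2\beta-6},&\beta>4.\end{cases}\tag{2.1}$$

We start from an ordinary higher-order kernel and make the following assumptions.

**C1** The kernel $K$ is infinitely differentiable, is supported in the unit ball, integrates to 1, and has vanishing moments of orders $1,\dots,k$. The sequence $g_0,\dots,g_J$ is ordered on $\mathbb R^d$, and $\|g_j\|_\beta\le1$ there.

With $K_h=h^{-d}K(\cdot/h)$, the functions $K_h*g_j$ are within $O(h^\beta)$ of $g_j$, but they may cross. We add corrections $e_j$ that restore the order and vary on the same scale $h$. Finding the smallest such corrections is a convex problem, whose value is bounded by our first result.

**Theorem 2.1.** *Assume (C1), and let $s\ge0$ be an integer. For $0<h\le1$ there exist $s$ times continuously differentiable functions $e_0,\dots,e_J$ such that the sequence $K_h*g_j+e_j$ is ordered on $\mathbb R^d$ and*

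$$\max_j\|D^\alpha e_j\|_\infty\le Ch^{\gamma-|\alpha|},\qquad|\alpha|\le s.\tag{2.2}$$

*The constant $C$ depends only on $d,\beta,s$ and $K$. If the $g_j$ have period $2\pi$ in each variable and $2\pi/h$ is an integer, the $e_j$ may be taken periodic.*

In particular the corrected smoother has bias $O(h^\gamma)$, with no logarithmic factor and no dependence on $J$.

If the functions are given only on $\mathcal I$, we apply the method to $g_j(\cos u_1,\dots,\cos u_d)$. This classical substitution reflects the functions in the boundary while preserving both their order and their smoothness. It plays the role of the pseudo-data of Hall and Müller, and it leads naturally to polynomial fits.

## 3. Theoretical Properties

*3.1. Bias that no order-preserving smoother can remove.* For $d\ge2$ and $\beta>4$, put

$$r=\max\{1,\lfloor d/2\rfloor-1\},\qquad\gamma_d=\beta-\frac{(\beta-2)(\beta-4)}{2\beta-6+(\beta-2)/r}.\tag{3.1}$$

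Since $\beta-2\le2\beta-6$ and $r\ge d/5$,

$$\gamma<\gamma_d<\beta,\qquad\gamma_d-\gamma\le(\beta-4)/r\le5(\beta-4)/d.\tag{3.2}$$

The next result places no restriction on how the fit is computed. It asks only that the fit be smooth at bandwidth $h$.

**Theorem 3.1.** *Let $d\ge2$, $\beta>4$ and $\epsilon>0$. There is an integer $s$ with the following property. For each $B>0$ and all sufficiently small $h$, there is a sequence $g_0,\dots,g_J$ as in (C1) such that*

$$\max_j\ \sup_{x\in\frac12\mathcal I}|p_j(x)-g_j(x)|\ge h^{\gamma_d+\epsilon}$$

*for every sequence $p_0,\dots,p_J$ that is ordered on $\frac12\mathcal I$ and has continuous derivatives of order $s$ bounded by $Bh^{-s}$ there.*

The obstruction lies at the center of the cube, so it is not a boundary effect.

*3.2. The exponent of ordered polynomial approximation.* Let $\mathcal P_N$ denote the polynomials of degree at most $N$ in each variable. Define

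$$E_N=\sup_g\ \inf_p\ \max_j\ \sup_{x\in\mathcal I}|p_j(x)-g_j(x)|.$$

The supremum is over all finite sequences that are ordered on $\mathcal I$ and satisfy $\|g_j\|_\beta\le1$ there. The infimum is over sequences in $\mathcal P_N$ that are ordered on $\mathcal I$. Closed balls in $\mathcal P_N$ are compact, so by Tychonoff's theorem $E_N$ is unchanged if families indexed by an interval are allowed.

**Theorem 3.2.** *Let $\epsilon>0$, and let $N$ be sufficiently large, depending on $d,\beta$ and $\epsilon$.*

*(a) For all $d\ge1$ and $\beta>0$, we have $N^{-\beta-\epsilon}\le E_N\le N^{-\gamma+\epsilon}$.*

*(b) If $d\ge2$ and $\beta>4$, then $E_N\ge N^{-\gamma_d-\epsilon}$.*

*Consequently, for each $d\ge2$, $E_N=N^{-\beta+o(1)}$ if and only if $\beta\le4$. Moreover, for each $\beta>0$,*

$$\lim_{d\to\infty}\ \liminf_{N\to\infty}\frac{-\log E_N}{\log N}=\lim_{d\to\infty}\ \limsup_{N\to\infty}\frac{-\log E_N}{\log N}=\gamma(\beta).$$

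*3.3. Application to distribution function estimation.* We assume the following.

**C2** The pairs $(X_i,Z_i)$, $1\le i\le n$, are independent and identically distributed in $\mathcal I\times\mathbb R$. The function $F(t|x)=P(Z\le t\mid X=x)$ satisfies $\|F(t|\cdot)\|_\beta\le1$ on $\mathcal I$ for every $t$.

No conditional density is required. Given nonrandom levels $t_0<\dots<t_J$, let $\hat F(t_j|\cdot)=p_j$ minimize

$$\sum_{j=0}^J\sum_{i=1}^n\{I(Z_i\le t_j)-p_j(X_i)\}^2$$

over $p_j\in\mathcal P_N$, subject to $0\le p_0\le\dots\le p_J\le1$ on $\mathcal I$.

**Theorem 3.3.** *Let $\epsilon>0$.*

*(a) Under (C2), with $C$ depending only on $d,\beta$ and $\epsilon$,*

$$\frac1{n(J+1)}\sum_{j,i}E\{\hat F(t_j|X_i)-F(t_j|X_i)\}^2\le C\,(N^d/n+N^{-2\gamma+\epsilon}),\qquad N\ge1.$$

*(b) Let $d\ge2$ and $\beta>4$. Fix a design density on $\mathcal I$ and any nonrandom sequence $N=N(n)$. There are levels, and conditional distributions satisfying (C2), both depending on $n$, for which*

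$$P\Big\{\max_j\sup_{x\in\mathcal I}|\hat F(t_j|x)-F(t_j|x)|\ge n^{-\gamma_d/(2\gamma_d+d)-\epsilon}\Big\}\to1.$$

For $\beta\le4$, part (a) with $N\asymp n^{1/(2\beta+d)}$ gives mean squared error at most $n^{-2\beta/(2\beta+d)+o(1)}$, however many levels there are. This is the optimal exponent of Stone (1982). For $\beta>4$ and $d\ge2$, part (b) shows that every deterministic choice of degree misses Stone's uniform rate by a power of $n$.

## 4. Illustrations

*4.1. The size of the loss.* For fixed $d\ge2$ the exponent lies between $\gamma$ and $\gamma_d$. Some rounded values follow.

| Smoothness $\beta$ | $\gamma$ | $\gamma_{22}$ | $\gamma_2$ |
|---|---|---|---|
| 5 | 4.25 | 4.30 | 4.57 |
| 6 | 4.67 | 4.75 | 5.20 |
| 8 | 5.60 | 5.74 | 6.50 |
| 12 | 7.56 | 7.79 | 9.14 |

*4.2. Why the critical order is four.* We describe the mechanism informally; the proof is in section 5.5. Let $\rho(x)=1/(1+x^2)$, and consider the nonnegative functions

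$$(1+x^2)(Y-\rho)^2=(1+x^2)Y^2-2Y+\rho,$$
$$(1+x^2)(Y-x\rho)^2=(1+x^2)Y^2-2xY+1-\rho.$$

Their sum is a quartic polynomial. Adding them alternately therefore gives an ordered sequence whose derivatives of order above four do not accumulate.

Now put $Y=Ly$ with $L$ large. The two curves on which the increments vanish become too close for a smooth correction to distinguish. An approximation that cannot reproduce $\rho$ must then gain a fixed amount in each cycle if it is to stay ordered, and these gains do accumulate.

## 5. Theoretical Arguments

Throughout, $C$ and $c$ denote positive constants that do not depend on $J$, on the bandwidth, or on the particular functions and measures. We write $\mu(f)=\int f\,d\mu$ and $\Delta f_j=f_j-f_{j-1}$. Any sequence of measures $\mu_1,\dots,\mu_J$ is extended by $\mu_0=\mu_{J+1}=0$, so that

$$\sum_{j=1}^J\mu_j(\Delta f_j)=-\sum_{j=0}^J(\mu_{j+1}-\mu_j)(f_j).\tag{5.1}$$

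*5.1. A dual criterion.* Fix an integer $q>\max(3,s+d/2)$. Let $\mathcal H$ be the Sobolev space $H^q(\mathcal I)$, with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. It embeds continuously in $C^s(\mathcal I)$, and $\|fg\|\le C_0\|f\|\|g\|$ for a constant $C_0$ (Adams and Fournier, 2003, chapter 4).

**Lemma 5.1.** *Let $f_0,\dots,f_J\in\mathcal H$ and $E\ge0$. Suppose that all finite nonnegative measures $\lambda_1,\dots,\lambda_J$ on $\mathcal I$ satisfy*

$$\Lambda:=\sum_{j=1}^J\lambda_j(\Delta f_j)\ge-EV,\qquad V:=\sum_{j=0}^J\|\lambda_{j+1}-\lambda_j\|_*.\tag{5.2}$$

*Then there are $e_j\in\mathcal H$ with $\|e_j\|\le E$ for which $f_j+e_j$ is ordered on $\mathcal I$.*

*Proof.* The vectors $(\Delta f_j+\Delta e_j)_{j=1}^J$ with all $\|e_j\|\le E$ form a weakly compact convex subset of $\mathcal H^J$. Suppose it misses the closed cone of vectors of nonnegative functions. Then some functional $(\lambda_j)$ is nonnegative on the cone and negative on the compact set.

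Each $\lambda_j$ is a nonnegative measure, because $\mathcal H$ contains the constants and is dense in $C(\mathcal I)$. By (5.1), the maximum of the functional over the compact set is $\Lambda+EV$. This contradicts (5.2). ∎

*5.2. Laws with three prescribed cumulants.* For functions on $\mathbb R^d$ put

$$|f|_{a,w}=\max_{|\alpha|\le a}\ \sup_x\,(1+|x|)^{-w}|D^\alpha f(x)|.$$

Consider a family $\Pi_\zeta$ of finite nonnegative measures, indexed by a bounded subset of a Euclidean space. Call it *regular* if for every $w\ge0$ there is $C_w$ such that

$$\int(1+|x|)^w\,d\Pi_\zeta\le C_w,\qquad|(\Pi_\zeta-\Pi_{\zeta'})(f)|\le C_w|\zeta-\zeta'|\,|f|_{2,w}.$$

Point masses with Lipschitz locations are regular. So are centered normal laws with Lipschitz, possibly singular, covariances. Indeed, along a segment $\Sigma_t$ of covariances, the derivative of $Ef\{N(0,\Sigma_t)\}$ is $\frac12E\operatorname{tr}(\dot\Sigma_tD^2f)$.

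Regularity is preserved by sums, by multiplication by nonnegative Lipschitz scalars, and by images under matrices that are Lipschitz in $\zeta$. Since $1+|x+y|\le(1+|x|)(1+|y|)$, it is also preserved by products and convolutions, and the $m$-fold convolution $\Pi_\zeta^{*m}$ has constants at most $mC_w^m$ for $m\ge1$. Hence the compound Poisson laws $e^{-\Pi_\zeta(1)}\sum_m\Pi_\zeta^{*m}/m!$ are regular too.

Let $\mathcal C(d,D)$ be the cone of pairs $(\Sigma,T)$, where $\Sigma$ is a nonnegative definite symmetric bilinear form on $\mathbb R^d$, $T$ is a symmetric trilinear form, and

$$|T(u,u,v)|\le D\,\Sigma(u,u)\,|v|\quad\text{for all }u,v.\tag{5.3}$$

The second and third cumulants of any probability measure on $\mathcal I$ belong to $\mathcal C(d,2\sqrt d)$.

**Lemma 5.2.** *There are probability measures $\Gamma(b,\Sigma,T)$, with first three cumulants $b,\Sigma,T$, that form a regular family on each bounded subset of $\mathbb R^d\times\mathcal C(d,D)$.*

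*Proof.* It suffices to find finite nonnegative measures $\Pi=\Pi(\Sigma,T)$, regular on bounded sets, with

$$\int x^{\otimes3}\,d\Pi=T,\qquad\int xx^{\mathsf T}\,d\Pi\preceq\Sigma.\tag{5.4}$$

We may then take $\Gamma$ to be the convolution of the centered compound Poisson law of intensity $\Pi$ with $N(b,\Sigma-\int xx^{\mathsf T}d\Pi)$.

It even suffices to obtain $C\Sigma$ in place of $\Sigma$ in (5.4). Dilating $\Pi$ by the factor $C$ and dividing its mass by $C^3$ leaves the third moments unchanged and divides the second moments by $C$.

We construct $\Pi$ by induction on $d$, for all $D$, starting from $\Pi=0$ when $d=0$. We first make three reductions.

(i) We may assume $\operatorname{tr}\Sigma=1$. By (5.3) and polarization, this section of the cone is bounded. A regular family on it extends to the cone by $\Pi(t\Sigma,tT)=t\,\Pi(\Sigma,T)$, and the extension is regular on bounded sets.

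(ii) We may assume $\Sigma_{11}\ge1/(2d)$. The functions $\{\Sigma_{ii}-1/(2d)\}_+$ have sum at least $1/2$, so normalizing them gives a Lipschitz partition of unity. Mixing with these weights preserves regularity and (5.4).

(iii) We may assume $\Sigma=\Sigma_{11}\oplus\Sigma'$ in coordinates $(x_1,y)\in\mathbb R\times\mathbb R^{d-1}$. This is achieved by subtracting $x_1\Sigma_{i1}/\Sigma_{11}$ from the $i$th coordinate, for $i\ge2$. The transformation and its inverse are bounded and Lipschitz in $\Sigma$. It leaves $\Sigma_{11}$ unchanged and replaces $D$ by another constant $D'$.

Now split $T$ into the scalar $\tau=T_{111}$, the vector $v=T_{11\cdot}$, the matrix $B=T_{1\cdot\cdot}$ and the tensor $T'=T_{\cdot\cdot\cdot}$, where dots range over the $y$ coordinates. By (5.3), the bilinear form obtained by fixing one argument of $T$ at the first basis vector lies between $-D'\Sigma$ and $D'\Sigma$. Hence

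$$|\tau|\le D',\qquad vv^{\mathsf T}\preceq D'^2\Sigma',\qquad-D'\Sigma'\preceq B\preceq D'\Sigma'.$$

Also $(\Sigma',T')\in\mathcal C(d-1,D')$. With $\delta$ denoting a point mass, put

$$\begin{aligned}\Pi={}&\big\{\tau_+\delta_{(1,0)}+\tau_-\delta_{(-1,0)}\big\}+\big\{\tfrac12\delta_{(1,v)}+\tfrac12\delta_{(-1,v)}+\delta_{(0,-v)}\big\}\\&+\tfrac12\sum_{\pm}\delta_{\pm1}\otimes N(0,D'\Sigma'\pm B)+\delta_0\otimes\Pi(\Sigma',T').\end{aligned}$$

This family is regular. Its four parts contribute the third moments $\tau$, $v$, $B$ and $T'$ respectively, and no other third moments. Finally,

$$\int(u_1x_1+u'\cdot y)^2\,d\Pi\le C\{u_1^2+\Sigma'(u',u')\}\le C\,\Sigma(u,u),$$

since $\Sigma_{11}\ge1/(2d)$. This completes the induction. ∎

*5.3. Keeping the higher moments close.* The law in Lemma 5.2 ignores moments beyond the third. For $\beta>4$ we need to match these approximately as well. From now on write $|f|_a=|f|_{a,d+7}$.

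**Lemma 5.3.** *Let $0<\theta\le1$, and let $\nu$ be a probability measure on $\mathcal I$. To each probability measure $\lambda$ on $\mathcal I$ with $\|\lambda-\nu\|_*\le\theta/C_0$ we can assign a probability measure $S_\nu\lambda$ on $\mathbb R^d$ that agrees with $\lambda$ on polynomials of total degree at most three. For any two such measures $\lambda,\lambda'$,*

$$|(S_\nu\lambda)(f)|\le C|f|_0,\qquad|(S_\nu\lambda-\lambda)(f)|\le C\theta|f|_{q+1},\tag{5.5}$$

$$|(S_\nu\lambda-S_\nu\lambda')(f)|\le C\|\lambda-\lambda'\|_*\min\{|f|_{q+1},\ \theta^{-1}|f|_2\}.\tag{5.6}$$

*The constants do not depend on $\theta$ or $\nu$.*

*Proof.* We shrink $\nu$ slightly, and then supply the missing cumulants by Lemma 5.2.

*Step 1: shrinkage.* Define a nonnegative self-adjoint operator $H$ on $\mathcal H$ by $\langle Hf,\psi\rangle=\lambda(f\psi)$. Let $a$ be the mean of $\lambda$. For $u\in\mathbb R^d$ put

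$$\ell_u(x)=u\cdot(x-a),\qquad\eta_u=\theta(H+\theta)^{-1}\ell_u,\qquad p_u=\ell_u-\eta_u.$$

All three functions have norm at most $C|u|$. Since $H\eta_u=\theta p_u$,

$$\lambda(\eta_u\psi)=\theta\langle p_u,\psi\rangle,\qquad\psi\in\mathcal H.\tag{5.7}$$

Let $\eta$ be the vector field with $u\cdot\eta=\eta_u$. Let $\kappa$ be the law of $X-\eta(X)$ when $X$ has law $\nu$. It is supported in a fixed ball.

*Step 2: dependence on $\lambda$.* Use primes for the objects built from $\lambda'$, and put $\varepsilon=\|\lambda-\lambda'\|_*$. We have $\|H-H'\|\le C_0\varepsilon$ and $|a-a'|\le C\varepsilon$. For $|u|=1$ the resolvent identity therefore gives

$$\|\eta_u-\eta_u'\|+\|p_u-p_u'\|\le C\varepsilon/\theta.\tag{5.8}$$

Define $[\xi]=\|\xi\|+\theta^{-1}\|\xi\nu\|_*$, and note that $\nu(\xi^2)\le\theta[\xi]^2$. By (5.7),

$$\eta_u\nu=\theta\langle p_u,\cdot\rangle+\eta_u(\nu-\lambda).$$

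This identity and (5.8) show that $[\eta_u]\le C$ and $[\eta_u-\eta_u']\le C\varepsilon/\theta$. By Taylor's theorem and the Cauchy–Schwarz inequality,

$$\begin{aligned}|(\kappa-\kappa')(f)|&\le|\nu\{\nabla f\cdot(\eta-\eta')\}|+C|f|_2\,\nu\{|\eta-\eta'|(|\eta|+|\eta'|)\}\\&\le C\varepsilon|f|_{q+1}.\end{aligned}\tag{5.9}$$

The same calculation with $\eta'$ replaced by 0 bounds $|(\kappa-\nu)(f)|$ by $C\theta|f|_{q+1}$. This gives the first of the following bounds, and (5.8) gives the second:

$$|(\kappa-\lambda)(f)|\le C\theta|f|_{q+1},\qquad|(\kappa-\kappa')(f)|\le C\varepsilon\theta^{-1}|f|_1.\tag{5.10}$$

*Step 3: the missing cumulants.* Let $(b,\Sigma,T)$ be the first three cumulants of $\lambda$ minus those of $\kappa$. By (5.9) and (5.10), this triple is $O(\theta)$ and is Lipschitz in $\lambda$ with a fixed constant. We claim that $(\Sigma,T)\in\mathcal C(d,D)$ for a fixed $D$.

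Note that $u\cdot\{X-\eta(X)\}=u\cdot a+p_u(X)$. By (5.7),

$$\lambda(\ell_u^2)=\lambda(p_u^2)+2\theta\|p_u\|^2+\lambda(\eta_u^2).$$

On the other hand, $\operatorname{var}_\nu(p_u)\le\nu(p_u^2)\le\lambda(p_u^2)+\theta\|p_u\|^2$. Therefore

$$\Sigma(u,u)\ge\lambda(\eta_u^2)+\theta\|p_u\|^2.\tag{5.11}$$

For the third moments, write

$$\lambda(\ell_u^2\ell_v)-\nu(p_u^2p_v)=\lambda(\eta_u^2\ell_v)+2\lambda(\eta_up_u\ell_v)+\lambda(\eta_vp_u^2)+(\lambda-\nu)(p_u^2p_v).$$

The first term on the right is at most $C|v|\lambda(\eta_u^2)$ in absolute value. Each of the others is $O(\theta\|p_u\|^2|v|)$, by (5.7), the product inequality in $\mathcal H$, and the assumption on $\lambda-\nu$.

Also $\nu(p_u)=(\nu-\lambda)(p_u)-\theta\langle p_u,1\rangle=O(\theta\|p_u\|)$, and likewise for $v$. Centering $p_u$ and $p_v$ therefore changes $\nu(p_u^2p_v)$ by $O(\theta\|p_u\|^2|v|)$. Comparison with (5.11) gives (5.3) and proves the claim.

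*Step 4: conclusion.* Put $S_\nu\lambda=\kappa*\Gamma(b,\Sigma,T)$. Cumulants add under convolution, so its first three moments are those of $\lambda$.

Averaging translates of $f$ with respect to either factor increases each norm $|f|_a$ by at most a constant factor. Thus (5.5) and (5.6) follow by changing one factor at a time, using (5.9), (5.10), regularity of $\Gamma$, and the fact that $\Gamma(0,0,0)=\delta_0$. ∎

*5.4. Proof of Theorem 2.1.* If $\beta\le2$, let $K^+$ be a smooth, symmetric, compactly supported probability density, and take $e_j=(K_h^+-K_h)*g_j$. Order is preserved. Since $K^+-K$ and its derivatives annihilate polynomials of degree at most $k$, Taylor's theorem gives (2.2). So assume $\beta>2$.

*Step 1: localization.* Fix $x_0\in h\mathbb Z^d$, and put

$$G_j(x)=h^{-\beta}g_j(x_0+hx),\qquad f_j=K*G_j,\qquad L=h^{\gamma-\beta}\ge1.$$

We shall verify (5.2) with $E=CL$. Lemma 5.1 then gives corrections that restore order on $x_0+h\mathcal I$ and, after rescaling, satisfy (2.2) there.

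Take a smooth $\psi\ge0$, supported in the interior of $\mathcal I$, whose integer translates sum to 1. Combine the local corrections with weights $\psi\{(\cdot-x_0)/h\}$. The weights are nonnegative and do not depend on $j$, so the combined correction restores order everywhere, and it satisfies (2.2). In the periodic case we choose the local corrections periodically.

By continuity it suffices to verify (5.2) when all the masses $m_j=\lambda_j(1)$, $1\le j\le J$, are positive. Put $\bar\lambda_j=\lambda_j/m_j$. Probability measures on $\mathcal I$ are bounded in $\|\cdot\|_*$, so

$$|m_i-m_j|+m_i\|\bar\lambda_i-\bar\lambda_j\|_*\le C\|\lambda_i-\lambda_j\|_*.\tag{5.12}$$

*Step 2: the case $2<\beta\le4$.* Here $L=1$. Let $\mu_j$ be $m_j$ times the law in Lemma 5.2 with the same first three cumulants as $\bar\lambda_j$. Let $P_j$ be the Taylor polynomial of $G_j$ at 0 of degree $k\le3$. Then $|G_j-P_j|_2\le C$ and $\|f_j-P_j\|=\|K*(G_j-P_j)\|\le C$.

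Since $\mu_j\ge0$, and $\mu_j$ agrees with $\lambda_j$ on cubics,

$$0\le\sum_j\mu_j(\Delta G_j)=\Lambda+\sum_j\lambda_j\{\Delta(P_j-f_j)\}+\sum_j\mu_j\{\Delta(G_j-P_j)\}.$$

By (5.1), (5.12) and regularity, the last two sums are at most $CV$. This proves (5.2).

*Step 3: the measures for $\beta>4$.* Put

$$\theta=1/L,\qquad R=L^{1/(\beta-4)},\qquad A=h^{2-\beta}.$$

By (2.1), $A=L^2R^2$. The second derivatives of $G_j$ are bounded by $A$.

Divide $1,\dots,J$ into consecutive blocks. A block starting at $i$ continues as long as $\|\lambda_j-\lambda_i\|_*\le c\theta m_i$. By (5.12) we may choose $c$ so small that, within the block, $m_i/2\le m_j\le2m_i$ and $\|\bar\lambda_j-\bar\lambda_i\|_*\le\theta/C_0$. The defining inequality fails at the index following each block. This includes the last block, since $\lambda_{J+1}=0$. Summing over the starting indices therefore gives

$$\sum_{\text{blocks}}m_i\le CV/\theta.\tag{5.13}$$

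For $j$ in the block starting at $i$, put $\mu_j=m_jS_{\bar\lambda_i}\bar\lambda_j$ and $\chi_j=\mu_j-\lambda_j$. The signed measure $\chi_j$ annihilates cubics, and

$$|\chi_j(f)|\le C\theta m_j|f|_{q+1}.\tag{5.14}$$

For any functions $\phi_0,\dots,\phi_J$ we also have

$$\Big|\sum_j\mu_j(\Delta\phi_j)\Big|\le\frac{CV}{\theta}\max_j|\phi_j|_2,\qquad\Big|\sum_j\chi_j(\Delta\phi_j)\Big|\le CV\max_j|\phi_j|_{q+1}.\tag{5.15}$$

To see this, apply (5.1). Differences within a block are controlled by (5.5), (5.6) and (5.12). At the ends of blocks, bound each measure separately by (5.5) or (5.14), and sum using (5.13).

*Step 4: three scales.* Let $\bar G_j=K_R*G_j$. Positivity gives

$$0\le\sum_j\mu_j(\Delta G_j)=\Lambda+\sum_j\mu_j\{\Delta(G_j-f_j)\}+\sum_j\chi_j\{\Delta(f_j-\bar G_j)\}+\sum_j\chi_j(\Delta\bar G_j).\tag{5.16}$$

For any $\varrho\ge1$, Taylor's theorem and the moment conditions on $K$ give

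$$\|D^\alpha(G_j-K_\varrho*G_j)\|_\infty\le C\varrho^{\beta-|\alpha|}\quad(|\alpha|\le k),$$
$$\|D^\alpha(K_\varrho*G_j)\|_\infty\le C\varrho^{\beta-|\alpha|}\quad(|\alpha|>k).$$

Thus $|G_j-f_j|_2\le C$. Also the derivatives of $f_j-\bar G_j$ of orders $4,\dots,q+1$ are $O(R^{\beta-4})$. After its cubic Taylor polynomial is subtracted, which does not affect (5.16), this function has $|\cdot|_{q+1}$ norm $O(R^{\beta-4})$. By (5.15), the first two sums on the right of (5.16) total at most $CV(\theta^{-1}+R^{\beta-4})$.

For the last sum we use the ordering again. Let $\omega$ be the probability density proportional to $(1+|y|)^{-d-3}$, and let $\omega_R=R^{-d}\omega(\cdot/R)$. For $4\le|\alpha|\le q+1$,

$$|D^\alpha K_R(x-y)|\le CR^{-4}(1+|x|)^{d+3}\omega_R(y).$$

Since $\Delta G_j\ge0$, the derivatives of $\Delta\bar G_j$ of these orders are bounded by $CR^{-4}(1+|x|)^{d+3}\int\omega_R\,\Delta G_j$.

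Let $a_j\in\mathcal I$ be the mean of $\bar\lambda_j$, and let $\tilde\mu_j$ have density $m_j\omega_R(\cdot-a_j)$. Note that $\omega_R\le C\omega_R(\cdot-a_j)$. Subtracting the cubic Taylor polynomial of $\Delta\bar G_j$ and applying (5.14), we obtain

$$\Big|\sum_j\chi_j(\Delta\bar G_j)\Big|\le C\theta R^{-4}\sum_j\tilde\mu_j(\Delta G_j).\tag{5.17}$$

*Step 5: conclusion.* We may assume $\Lambda<0$, since otherwise (5.2) holds. Let $P_j$ now be the affine Taylor polynomial of $G_j$ at 0. The measures $\tilde\mu_j$ and $\lambda_j$ agree on affine functions, so

$$\sum_j\tilde\mu_j(\Delta G_j)=\Lambda+\sum_j\lambda_j\{\Delta(P_j-f_j)\}+\sum_j\tilde\mu_j\{\Delta(G_j-P_j)\}.$$

We have $|(G_j-P_j)(x)|\le CA|x|^2$ and $|\nabla(G_j-P_j)(x)|\le CA|x|$. Hence $\|f_j-P_j\|\le CA$. Since $\omega$ has finite variance, the function

$$a\mapsto\int(G_j-P_j)(a+y)\,\omega_R(y)\,dy$$

has supremum and Lipschitz constant at most $CAR^2$ on $\mathcal I$. By (5.1) and (5.12), it follows that $\sum_j\tilde\mu_j(\Delta G_j)\le CAR^2V$.

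Substitution in (5.17) and (5.16) gives

$$-\Lambda\le CV\big(\theta^{-1}+R^{\beta-4}+\theta AR^{-2}\big).$$

Each of the three terms in parentheses equals $L$. This proves (5.2), and hence the theorem. ∎

*5.5. Proof of Theorem 3.1.* Put $b=h^{1+\epsilon/(2\beta)}$, and choose $s\ge5$ so large that $(b/h)^s=o(b^\beta)$. With $r$ as in (3.1), define

$$L=\lfloor b^{\gamma_d-\beta}\rfloor,\qquad M=L^{1+1/r},\qquad R=M^{1/(\beta-4)}.$$

Then $L\to\infty$ as $h\to0$. By (3.1), and since $MR^2=R^{\beta-2}$,

$$LMR^2\le b^{2-\beta},\qquad bR\le1.\tag{5.18}$$

We work in coordinates magnified by $1/b$.

Let $\rho(x)=1/(1+x^2)$. There are probability measures $\nu_1,\nu_2$ on $[-1,1]$ with equal moments up to order $s$ and

$$\nu_1(\rho)-\nu_2(\rho)=4\tau>0.$$

To obtain them, project $\rho$ in $L^2[-1,1]$ onto the polynomials of degree at most $s$, and normalize the positive and negative parts of the residual.

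*Step 1: two nonnegative increments.* If $r=1$, use two coordinates $x,y$, and put $Y=Ly$, $W=1$ and $\Phi=0$.

If $r\ge2$, use $2r+2\le d$ coordinates $x,y,\xi_1,\dots,\xi_r,w_1,\dots,w_r$. With $\sigma=L^{-1/(2r)}$, put

$$Y=y/\sigma^r,\qquad S_i=\xi_i/\sigma,\qquad W_0=1,\qquad W_i=w_i/\sigma^i,\qquad W=W_r,$$

$$\Phi=\sum_{i=1}^r\big\{(W_i-S_iW_{i-1})^2+(W_{i-1}-S_iW_i)^2\big\}.$$

The identity

$$W_i^2-W_{i-1}^2=W_i(W_i-S_iW_{i-1})-W_{i-1}(W_{i-1}-S_iW_i)$$

shows that $|W_i|-|W_{i-1}|$ is at most the square root of the $i$th summand of $\Phi$. Thus $|W|\le1+(r\Phi)^{1/2}$. In both cases, therefore,

$$W^2-1\le\Psi:=\tau+(1+1/\tau)\,r\Phi.$$

Define polynomials of degree four by

$$U_1=(1+x^2)Y^2-2WY+\Psi,\qquad U_2=(1+x^2)Y^2-2xWY+1+\Psi.$$

The following two functions are nonnegative on $\mathbb R^d$:

$$\begin{aligned}u_1=U_1+\rho&=(1+x^2)(Y-W\rho)^2+\rho(1-W^2)+\Psi,\\u_2=U_2-\rho&=(1+x^2)(Y-Wx\rho)^2+(1-\rho)(1-W^2)+\Psi.\end{aligned}$$

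*Step 2: test measures.* Define probability measures $\mu_1,\mu_2$ on $\mathcal I$ as follows. Under $\mu_1$, $x$ has law $\nu_1$ and $Y=W\rho(x)$. Under $\mu_2$, $x$ has law $\nu_2$ and $Y=Wx\rho(x)$. If $r\ge2$, then under both measures the $S_i$ are independent random signs, independent of $x$, and $W_i=S_1\cdots S_i$. Unused coordinates are zero.

We have $u_l=\tau$ on the support of $\mu_l$, for $l=1,2$. Hence

$$\mu_1(U_1)+\mu_2(U_2)=-2\tau.\tag{5.19}$$

If $r=1$, put $z_1=y$ and $L_1=1$. If $r\ge2$, put $z_i=(w_i,\dots,w_r,y)$ and $L_i=\lceil L\sigma^{2i}\rceil$ for $1\le i\le r$. Let $\mu^{(i)}$ be the image of $\mu_2$ when the coordinates in $z_i$ are set to zero.

Write $\|\cdot\|_\circ$ for the norm of a functional on polynomials of total degree at most $s$, these being given the supremum norm on $\mathcal I$. We claim that

$$\|\mu_1-\mu_2\|_\circ\le C/L,\qquad\|\mu^{(i)}-\mu_2\|_\circ\le CL_i/L.\tag{5.20}$$

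It suffices to consider monomials. Those not involving $y$ have the same mean under $\mu_1$ and $\mu_2$. Those not involving $z_i$ have the same mean under $\mu^{(i)}$ and $\mu_2$. When $r=1$ the claim follows because $|y|\le1/L$ on the supports.

When $r\ge2$, consider a monomial involving $z_i$. On the support of either $\mu_l$ it equals a bounded function of $x$ times $\prod_m\xi_m^{n_m}$, with $n_1,\dots,n_i\ge1$. Its mean vanishes unless all the exponents are even, and so is $O(\sigma^{2i})$. Since $y$ belongs to $z_r$ and $\sigma^{2r}=1/L$, this proves (5.20).

*Step 3: cancelling the quartic terms.* We can write

$$u_1+u_2=U_1+U_2=P_0+P_1+\dots+P_r,$$

with polynomials of degree at most four having these properties:

- the coefficients of $P_0$ are $O(M/L)$;
- for $i\ge1$, the coefficients of $P_i$ are $O(M/L_i)$, and each of its monomials has degree two in $z_i$.

Coefficients here refer to the variables $x,y,\xi_i,w_i$. When $r=1$, take $P_1=2(1+x^2)Y^2$ and let $P_0$ be the remainder.

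When $r\ge2$, assign the terms containing $Y$ to $P_r$, and the constants to $P_0$. The $i$th summand of $\Phi$ equals

$$(1+S_i^2)W_i^2+\big\{(1+S_i^2)W_{i-1}^2-4S_iW_{i-1}W_i\big\}.$$

Assign the contribution of the first part to $P_i$, and that of the part in braces to $P_{i-1}$. The coefficients of $P_i$ are then $O(\sigma^{-2i-2})$ for $0\le i\le r$. This is as required, because $M=L\sigma^{-2}$ and $L_i\le2L\sigma^{2i}$.

Let $\varphi$ be smooth, with $0\le\varphi\le1$, equal to 1 on $\mathcal I$ and supported in $2\mathcal I$. Put $\varphi_R=\varphi(\cdot/R)$. For a sufficiently large constant $C'$, the functions

$$v_i=C'MR^2|z_i|^2-L_i\varphi_RP_i,\qquad1\le i\le r,$$

are nonnegative on $\mathbb R^d$. Each $v_i$ vanishes on the support of $\mu^{(i)}$.

*Step 4: the ordered sequence.* Start from $G_0=0$ and perform $L$ cycles. In each cycle add $\varphi_Ru_1$, then add $\varphi_Ru_2$, and then add, one at a time, each $v_i$ for which $L_i$ divides the number of the cycle. The partial sums form an ordered sequence $G_0,\dots,G_J$, with $J\le(r+2)L$.

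Adding $v_i$ cancels the accumulated multiple of $\varphi_RP_i$. The coefficients of $U_1$ are $O(M)$. Hence

$$G_j=Q_j+\varphi_R(\pi_j+\iota_j\rho),$$

where $\iota_j\in\{0,1\}$, $\pi_j$ is a polynomial of degree at most four with coefficients $O(M)$, and $Q_j$ is a quadratic form with coefficients $O(LMR^2)$.

The derivatives of $\varphi_R\pi_j$ of any fixed order $m$ are $O(MR^{4-m})=O(R^{\beta-m})$. Those of $\varphi_R\rho$ are $O(1)$. Put

$$g_j=c\,b^\beta\,\varphi\,G_j(\cdot/b).$$

By (5.18), and interpolation between orders $k$ and $k+1$, these functions satisfy $\|g_j\|_\beta\le1$ on $\mathbb R^d$ for a fixed small $c$. They are ordered there.

*Step 5: the error.* Let $p_j$ be as in the theorem. The functions $(cb^\beta)^{-1}p_j(b\,\cdot)$ are ordered on $\mathcal I$. On $\mathcal I$ they are within $\zeta$ of their Taylor polynomials $T_j$ of degree $s-1$, where

$$\zeta\le CB\,b^{-\beta}(b/h)^s\to0.$$

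Attach to the $j$th increment the measure $\lambda_j$ equal to $\mu_1$, $\mu_2$ or $\mu^{(i)}$, according as that increment is $\varphi_Ru_1$, $\varphi_Ru_2$ or $v_i$. The increment $v_i$ occurs at most $L/L_i$ times. So (5.20) gives $\sum_{j=1}^J\|\lambda_j-\mu_2\|_\circ\le C$, and hence

$$\sum_{j=0}^J\|\lambda_{j+1}-\lambda_j\|_\circ\le C.$$

Put $G_j^*=Q_j+\pi_j$, which equals $G_j-\iota_j\rho$ on $\mathcal I$. By (5.19), $\sum_j\lambda_j(\Delta G_j^*)=-2\tau L$. The ordering of the $p_j$ gives $\sum_j\lambda_j(\Delta T_j)\ge-2J\zeta$. Subtracting and using (5.1),

$$2\tau L-2J\zeta\le C\max_j\sup_{\mathcal I}|T_j-G_j^*|.$$

The maximum is therefore at least a constant multiple of $L$. Since $|G_j-G_j^*|\le1$ on $\mathcal I$, the error of the $p_j$ on $b\mathcal I$ is at least a constant multiple of

$$b^\beta L\asymp b^{\gamma_d}\ge h^{\gamma_d+\epsilon/2}.$$

For small $h$ the error thus exceeds $h^{\gamma_d+\epsilon}$. ∎

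*5.6. Proof of Theorem 3.2.* We use two classical inequalities (Timan, 1963).

- *Jackson's inequality.* A periodic function whose derivatives of order $s$ are bounded by $B$ is within $CBN^{-s}$ of a trigonometric polynomial of degree $N$ in each variable.
- *Bernstein's inequality.* The derivatives of order $s$ of $p\in\mathcal P_N$ are bounded on $\frac12\mathcal I$ by $CN^s\sup_{\mathcal I}|p|$.

For the upper bound we first reduce the number of levels. Put $a=\beta\{1+d/\min(\beta,1)\}$. If a nonnegative difference $g_j-g_i$ reaches $N^{-\beta}$, then by Hölder continuity its integral over $\mathcal I$ is at least $cN^{-a}$. Group the functions by their integrals, in intervals of length $cN^{-a}/2$, and keep one from each group. At the cost of an error $N^{-\beta}$, we may thus assume $J\le CN^a$.

Take $0<\epsilon<\beta$, and choose $h\asymp N^{-1+\epsilon/(2\beta)}$ with $2\pi/h$ an integer. The functions $g_j(\cos u_1,\dots,\cos u_d)$ are ordered and periodic, with bounded Hölder norms. Theorem 2.1 gives ordered periodic approximations with error $O(h^\gamma)$ and with derivatives of order $s$ bounded by $Ch^{-s}$.

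By Jackson's inequality these are within $\zeta=C(Nh)^{-s}$ of trigonometric polynomials $T_j$ of degree $N$. The sequence $T_j+2j\zeta$ is ordered. Choose $s$ so large that $J\zeta=O(N^{-\beta})$.

Finally, average over all sign changes of the coordinates $u_i$. This preserves the order and the error bound, and produces polynomials of degree at most $N$ in each $\cos u_i$. Hence $E_N\le CN^{-\gamma+\epsilon/2}$, which gives the upper bound in (a).

For the lower bound in (a), take the single function $cN^{-\beta}\cos(\pi Nx_1)$. It alternates between its extreme values at $2N+1$ points on the first axis. No element of $\mathcal P_N$ can therefore have error below $cN^{-\beta}$.

For (b), apply Theorem 3.1 with $h=1/N$. Polynomials with error at most 1 are bounded by 2 on $\mathcal I$, so Bernstein's inequality gives the required bound on their derivatives. The remaining assertions follow from (3.2). ∎

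*5.7. Proof of Theorem 3.3.* (a) Let $p_j$ be ordered polynomials within $E_N$ of $F(t_j|\cdot)$. Then $p_j^*=(p_j+E_N)/(1+2E_N)$ satisfies the constraints and has error at most $2E_N$.

Let $\|\cdot\|_n$ be the root mean square over $i$ and $j$. Let $\mathsf H$ be the least squares projection onto $\mathcal P_N$, applied at each level. Write the array of indicators as $F+\varepsilon$. The fitted array is the projection of $\mathsf H(F+\varepsilon)$ onto a closed convex set containing $p^*$. Therefore

$$\|\hat F-p^*\|_n\le\|\mathsf H(F+\varepsilon)-p^*\|_n\le\|\mathsf H\varepsilon\|_n+2E_N.$$

Given the design, the errors at each level are independent, centered, and of variance at most $1/4$. Hence $E\|\mathsf H\varepsilon\|_n^2\le(N+1)^d/(4n)$, and (a) follows from Theorem 3.2(a).

(b) Put $N_0=\lceil n^{1/(2\gamma_d+d)}\rceil$. Suppose first that $N\le N_0$. Take the sequence $g_j$ used in proving Theorem 3.2(b) for degree $N_0$. Let $Z$ take values in $\{0,\dots,J+1\}$, with $t_j=j$ and $F(j|x)=\{1+g_j(x)\}/2$. Condition (C2) holds, and the error is at least $\frac12N_0^{-\gamma_d-\epsilon}$ for every sample. For large $n$ this exceeds the stated bound.

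Suppose instead that $N>N_0$. Let $Z$ be uniform on $\{0,1\}$ and independent of $X$, and use the single level $t_0=0$. If the uniform error is below $1/2$, the constraints are inactive, and by convexity $\hat F$ is an ordinary least squares fit. Then

$$n\|\hat F-\tfrac12\|_n^2\ge\varepsilon^{\mathsf T}\mathsf H_0\varepsilon,$$

where $\mathsf H_0$ is the projection for degree $N_0$.

For large $n$ this projection has rank $D_0=(N_0+1)^d$ almost surely, because the design has a density. The quadratic form has mean $D_0/4$ and variance at most $D_0/8$. By Chebyshev's inequality it exceeds $D_0/8$ with probability tending to 1. The uniform error is then at least $\{D_0/(8n)\}^{1/2}\ge cn^{-\gamma_d/(2\gamma_d+d)}$. ∎

## 6. Concluding Remarks

Treating the levels jointly does more than repair boundary bias. It doubles the order of accuracy available to an order-preserving smoother, for any number of covariates and without separation between the functions. With two or more covariates, smoothness beyond four is converted into accuracy only in part, and (2.1) gives the exact exponent that can be guaranteed in all dimensions.

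For fixed $d\ge2$ and $\beta>4$ we have bracketed the exponent between $\gamma$ and $\gamma_d$, but have not determined it. The lower bounds concern uniform error, and fits that are polynomial or smooth at a prescribed bandwidth. They do not limit the accuracy of unrestricted estimators, and the exponent for integrated error may be different. Finally, the corrections in Theorem 2.1 come from a convex program. An explicit fourth-order rule would be of practical interest.

## References

ADAMS, R.A. AND FOURNIER, J.J.F. (2003). *Sobolev Spaces*, 2nd ed. Academic Press, Amsterdam.

BONDELL, H.D., REICH, B.J. AND WANG, H. (2010). Noncrossing quantile regression curve estimation. *Biometrika* **97**, 825–838.

CHERNOZHUKOV, V., FERNÁNDEZ-VAL, I. AND GALICHON, A. (2010). Quantile and probability curves without crossing. *Econometrica* **78**, 1093–1125.

FEFFERMAN, C. AND PHONG, D.H. (1978). On positivity of pseudo-differential operators. *Proc. Nat. Acad. Sci. USA* **75**, 4673–4674.

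HALL, P. AND MÜLLER, H.-G. (2003). Order-preserving nonparametric regression, with applications to conditional distribution and quantile function estimation. *J. Amer. Statist. Assoc.* **98**, 598–608.

HALL, P., WOLFF, R.C.L. AND YAO, Q. (1999). Methods for estimating a conditional distribution function. *J. Amer. Statist. Assoc.* **94**, 154–163.

HE, X. (1997). Quantile curves without crossing. *Amer. Statistician* **51**, 186–192.

KOPOTUN, K.A., LEVIATAN, D., PRYMAK, A. AND SHEVCHUK, I.A. (2011). Uniform and pointwise shape preserving approximation by algebraic polynomials. *Surveys in Approximation Theory* **6**, 24–74.

KOROVKIN, P.P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing, Delhi.

KUNKEL, L., TRABS, M. AND GNEITING, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

SHEN, G., DAI, R., WU, G., LUO, S., SHI, C. AND ZHU, H. (2025). Deep distributional learning with non-crossing quantile network. arXiv:2504.08215.

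STONE, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

TERRELL, G.R. AND SCOTT, D.W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.* **8**, 1160–1163.

TIMAN, A.F. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon, Oxford.

WAHBA, G. (1990). *Spline Models for Observational Data*. SIAM, Philadelphia.

WESTLING, T., VAN DER LAAN, M.J. AND CARONE, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Statist.* **14**, 3032–3069.
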